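# The Price of Full-Norm Curvature: Sharp Complexity of Adaptive Gradient Descent under One-Sided Hölder Regularity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much adaptive gradient descent loses when it estimates curvature from norms of gradient differences, on nonconvex objectives whose one-sided Hölder constant $c$ is much smaller than their full Hölder constant $L$. Let $\alpha$ be the Hölder exponent, let $\kappa=(L/c)^{1/\alpha}$, and let $N$ be the iteration bound of the one-sided method. The standard analysis gives $O(\kappa N)$ iterations for full-norm rules. We show that the true complexity depends on where the gradient difference is measured. On the previous step, the complexity is $O(N)$, even if $L=\infty$. On the trial step of a backtracking search, it is $\Theta(\kappa^{2/(2+\alpha)}N)$ in every dimension $d\ge2$; for Lipschitz gradients the effective constant is thus $L^{2/3}c^{1/3}$. On a forward probe of fixed radius, the whole factor $\kappa$ can be lost, and we determine the sharp dependence on the radius over an explicit range. The main tool is a mean-square regularity estimate for the direction of a descent path.

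## 1 Introduction

Adaptive gradient methods usually choose their step size from an estimate of the constant $L$ in
$$
\|\nabla F(x)-\nabla F(y)\|\le L\|x-y\|^{\alpha},\qquad \alpha\in(0,1]. \tag{1}
$$
Descent needs only the one-sided condition
$$
\langle\nabla F(x)-\nabla F(y),x-y\rangle\le c\|x-y\|^{1+\alpha}, \tag{2}
$$
which may hold with $c\ll L$. Ahmadova and Huseynov [1] therefore propose a method, OSH, that estimates $c$. Their motivation is that a full-norm estimate is inflated by gradient variation that does not obstruct descent. They support this by experiments against a full-norm baseline, GH.

We ask whether this inflation can persist along a trajectory. There is a reason to doubt it. For $\alpha=1$, consecutive gradients of gradient descent satisfy
$$
\|g_{k+1}\|^2\ge(1-2c\eta_k)\|g_k\|^2+\|g_{k+1}-g_k\|^2 .
$$
Variation in excess of the one-sided curvature therefore increases the gradient norm, which cannot grow indefinitely. However, this argument covers only points that the method visits. It does not control a probe or a rejected trial point. We show that this distinction determines the complexity.

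**Contributions.**

1. **No loss for secant estimates.** If GH measures the gradient difference on its previous step, it satisfies the same iteration bound as OSH. The bound does not involve $L$, and no probe is needed.
2. **A sharp exponent for backtracking.** The classical gradient-difference line search loses exactly a factor of order $\kappa^{2/(2+\alpha)}$.
3. **A separation between OSH and GH.** We prove matching bounds for GH as a function of its probe radius. They include a regime in which GH loses the full factor $\kappa$.
4. **A look-ahead estimate.** We bound the average gradient variation ahead of any sufficient-decrease trajectory, whatever its step sizes.

**Organization.** Section 2 discusses earlier work, and Section 3 defines the step rules. Section 4 states the results. Section 5 constructs the worst-case objectives. All proofs are in Appendix A.

## 2 Related work

**One-sided regularity.** Ahmadova [2] analyzed diminishing steps under (2). The closest work is [1], from which we take OSH, GH and their Armijo safeguard [3]. Its theory concerns the one-sided method and gives no lower bound for the baselines. Rotaru, Glineur and Patrinos [11] obtain exact rates under separate upper and lower curvature bounds, for predetermined steps.

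**Secant estimates.** Malitsky and Mishchenko [8] choose steps from the last gradient difference. This approach has been extended to convex Hölder problems [10], and to nonconvex problems by Ye, Ma, Yang and Zhou [14], whose bound depends on $L$. Expanding the square of a gradient difference is a standard device in these analyses. We combine it with the upper curvature bound to remove $L$. Mishkin et al. [9] study both norm-based and directional curvature and prove path-dependent bounds for convex objectives.

**Gradient-difference line searches.** Backtracking on the norm of a gradient difference appears in Khobotov [7] and Tseng [13]. Bello Cruz and Nghia [4] analyze it for convex minimization. The usual analysis bounds the accepted step from below in terms of $L$. We know of no earlier bound better than $O(\kappa N)$ for the full-norm rules considered here.

**Lower bounds and path regularity.** For $\alpha=1$, order $N$ oracle calls are necessary in the dimension-free setting [5]. Our lower bounds concern particular rules in low dimension. Like those of Cartis, Gould and Toint [6], they build an objective around a prescribed orbit. The halving of the exponent in our path estimate is reminiscent of fractional time regularity for evolution inequalities [12], although we use no result from that theory.

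## 3 Background

### 3.1 Regularity model

For $0<c\le L\le\infty$, let $\mathcal F(c,L,\Delta)$ consist of the pairs $(F,x_0)$ such that $F\in C^1(\mathbb R^d)$ satisfies (1) and (2) on $\mathbb R^d$ and $F(x_0)-\inf F\le\Delta$. We consider
$$
x_{k+1}=x_k-\eta_kg_k,\qquad g_k=\nabla F(x_k),\qquad K_\varepsilon=\min\{k:\|g_k\|\le\varepsilon\}.
$$
Define
$$
\kappa=\Big(\frac Lc\Big)^{1/\alpha},\qquad
\ell=\Big(\frac\varepsilon c\Big)^{1/\alpha},\qquad
R=\Big(\frac\Delta c\Big)^{1/(1+\alpha)},\qquad
N=\frac{\Delta}{\varepsilon\ell}=\frac{c^{1/\alpha}\Delta}{\varepsilon^{(1+\alpha)/\alpha}}.
$$
Here $\ell$ is the natural step length at gradient norm $\varepsilon$.

### 3.2 Curvature estimates and step rules

Fix $\beta,\rho,\lambda,\theta\in(0,1)$ and $\sigma,q_{\min},\eta_{\max}>0$. Every rule enforces sufficient decrease:
$$
F(x_k-\eta g_k)\le F(x_k)-\beta\eta\|g_k\|^2. \tag{3}
$$
Given raw estimates $\widehat q_k$, the scheme of [1] sets $\widetilde q_{-1}=q_{\min}$ and
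$$
\widetilde q_k=\max\{q_{\min},\lambda\widetilde q_{k-1},\widehat q_k\},\qquad
\bar\eta_k=\min\big\{\eta_{\max},\ \sigma\,\widetilde q_k^{-1/\alpha}\|g_k\|^{(1-\alpha)/\alpha}\big\}. \tag{4}
$$
It accepts the first of $\bar\eta_k,\rho\bar\eta_k,\rho^2\bar\eta_k,\dots$ that satisfies (3). For a radius $r>0$, let $d_k=-rg_k/(\|g_k\|+\varepsilon)$. The two probe estimates of [1] are
$$
\widehat q_k^{\rm OSH}=\frac{[\langle\nabla F(x_k+d_k)-g_k,d_k\rangle]_+}{\|d_k\|^{1+\alpha}},\qquad
\widehat q_k^{\rm GH}=\frac{\|\nabla F(x_k+d_k)-g_k\|}{\|d_k\|^{\alpha}}.
$$
The *secant rule* uses the same scheme with
$$
\widehat q_0=0,\qquad \widehat q_k=\frac{\|g_k-g_{k-1}\|}{\|x_k-x_{k-1}\|^\alpha}.
$$

Finally, one can measure the full-norm estimate $\widehat q$ on the trial step itself and require $\eta\le(\theta/\widehat q)^{1/\alpha}\|g_k\|^{(1-\alpha)/\alpha}$. This is the classical test
$$
\|\nabla F(x_k-\eta g_k)-g_k\|\le\theta\|g_k\|. \tag{5}
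$$
*Full-norm backtracking* takes any $\eta_k\in\{\eta_{\max}\rho^j:j\ge0\}$ that passes (3) and (5) and for which either $\eta_k=\eta_{\max}$ or $\eta_k/\rho$ fails one of the tests. This includes searches restarted from $\eta_{\max}$, and warm-started searches that both expand and shrink.

We assume throughout that
$$
N\ge1,\qquad q_{\min}\le c,\qquad \eta_{\max}\ge\ell/\varepsilon,
$$
so the floor and the cap do not themselves limit the step scale. The letter $C$ denotes positive constants that depend only on $\alpha,\beta,\rho,\lambda,\theta,\sigma$.

**Table 1.** Worst-case iteration counts for large $\kappa$ and $N$.

| Rule | Quantity measured | Location | Iterations |
|---|---|---|---|
| OSH [1] | directional curvature | forward probe | $O(N)$ |
| Secant | full norm | previous step | $O(N)$ |
| Backtracking | full norm | trial step | $\Theta(\kappa^{2/(2+\alpha)}N)$ |
| GH, $\ell\le r\le R/\kappa$ | full norm | forward probe | $\Theta(\kappa N)$ |

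### 3.3 Normalization

All the rules are invariant under replacing $F$ by $F(\ell\,\cdot)/(\varepsilon\ell)$, provided that lengths are divided by $\ell$, step sizes by $\ell/\varepsilon$, and curvature estimates by $c$. In Section 5 and Appendix A we therefore take
$$
c=\varepsilon=\ell=1,\qquad L=\kappa^\alpha,\qquad \Delta=N=R^{1+\alpha},\qquad q_{\min}\le1\le\eta_{\max}.
$$

## 4 Main theory

A *descent run* consists of gradient descent iterates $x_0,\dots,x_K$ on an instance of $\mathcal F(c,L,\Delta)$ such that $\eta_k>0$, (3) holds, and $\|g_k\|>\varepsilon$ for every $k<K$. For such $k$ we write
$$
h_k=\eta_k\|g_k\|,\qquad u_k=-g_k/\|g_k\|.
$$
We first bound the gradient variation between iterates.

**Lemma 1 (Realized variation).** Every descent run with $K\ge1$ satisfies
$$
\sum_{k<K}\log\Big(1+\frac{\|g_{k+1}-g_k\|^2}{\|g_k\|^2}\Big)\le CK^{1-\alpha}N^\alpha .
$$

**Theorem 1 (Secant estimates).** On $\mathcal F(c,\infty,\Delta)$, the secant rule satisfies $K_\varepsilon\le CN$.

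The secant rule needs one gradient per iteration, whereas OSH needs two. To analyze the other rules we must control points that the trajectory may never reach. Define
$$
V_k(r)=\max_{0\le s\le r}\|\nabla F(x_k+su_k)-g_k\|.
$$

**Proposition 1 (Look-ahead estimate).** If $L<\infty$ and $0<r\le\ell$, every descent run satisfies
$$
\sum_{k<K:\ h_k\le r}\frac{h_k}{\ell}\Big(\frac{V_k(r)}{c\,r^\alpha}\Big)^{(1+\alpha)/\alpha}
\le CN\Big[\kappa+\big(\kappa\,(r/\ell)^{\alpha/2}\big)^{1+\alpha}\Big].
$$

Condition (1) alone gives the bound $CN\kappa^{1+\alpha}$. The improvement comes from showing that, over arc length $r$, the direction of the path changes by $O((r/\ell)^{\alpha/2})$ in a mean-square sense.

**Theorem 2 (Full-norm backtracking).** Let $L<\infty$.

(a) On $\mathcal F(c,L,\Delta)$, full-norm backtracking satisfies $K_\varepsilon\le C\kappa^{2/(2+\alpha)}N$.

(b) If $d\ge2$ and $\kappa,N\ge C$, there is an instance on which $K_\varepsilon\ge C^{-1}\kappa^{2/(2+\alpha)}N$.

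In particular, for $\alpha=1$ the worst-case complexity is
$$
\Theta\big(L^{2/3}c^{1/3}\Delta\,\varepsilon^{-2}\big).
$$

**Theorem 3 (Forward probes).** Let $L<\infty$, consider GH with radius $r$, and put
$$
M(r)=\min\big\{\kappa,\ \kappa(r/\ell)^{\alpha/2},\ R/r\big\}.
$$

(a) On $\mathcal F(c,L,\Delta)$, we have $K_\varepsilon\le CN\min\{\kappa,\ 1+\ell/r+M(r)\}$.

(b) If $d\ge3$ and $M(r)\ge C(1+\ell/r)$, there is an instance on which $K_\varepsilon\ge C^{-1}M(r)N$.

(c) If $d\ge3$ and $\kappa,N\ge C$, then for every $0<r\le R\kappa^{-1/(1+\alpha)}$ there is an instance on which $K_\varepsilon\ge C^{-1}\kappa^{1/(1+\alpha)}N$.

Under the hypothesis of (b), the complexity is exactly $\Theta(M(r)N)$. For large $\kappa$ and fixed $r\le R/\kappa$, it is $\Theta(\kappa N)$ as soon as $\varepsilon\le cr^\alpha$. Part (c) shows that shrinking the probe cannot remove the polynomial loss.

## 5 Controlled worst-case instances

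Our objectives have a gentle slope along a cylinder and a steep drop outside it. A low, winding ridge makes the iterates follow a helix on the cylinder. Each accepted step is a chord, so a trial step or probe that extends the chord lands on the drop.

For $0\le s<s'$, define on $\mathbb R$ or on $\mathbb C\cong\mathbb R^2$
$$
Y_{s,s'}(w)=\int_0^{|w|}\min\Big\{1,\frac{[\xi-s]_+}{s'-s}\Big\}\,d\xi .
$$
This function is convex and $C^1$, and $|w|-(s+s')/2\le Y_{s,s'}(w)\le|w|$. Its gradient is bounded by $1$ and is $1/(s'-s)$-Lipschitz. Hence the gradient is $\alpha$-Hölder with constant $2(s'-s)^{-\alpha}$.

**Lemma 2 (Winding ridge).** Let $\phi,a,\omega>0$, and let $\zeta$ be a $C^2$ curve with $|\zeta'|\le2a\omega\le1$ and $|\zeta''|\le2a\omega^2$. Then
$$
P(t,z)=-\phi\,Y_{0,a}(z-\zeta(t))
$$
satisfies (2) with constant $8\phi a\omega^{1+\alpha}$ and (1) with constant $5\phi a^{-\alpha}$.

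Put $T=N/4$ and $\nu=\min\{1-\beta,\theta\}/8$. Given $\omega\ge1$ and $0<h\le\pi/\omega$, set
$$
\phi=\nu\omega^{-\alpha/2},\qquad
v=\frac{1-e^{\mathrm i\omega h}}{|1-e^{\mathrm i\omega h}|},\qquad
a=\frac{\phi h}{|1-e^{\mathrm i\omega h}|},
$$
$$
\zeta(t)=a(1+v)e^{\mathrm i\omega t},\qquad b=-\phi a\omega\operatorname{Re}(\mathrm i\bar v).
$$
Then $\phi\le a\omega\le2\phi$ and $|b|\le2\phi^2$. For $J\ge\phi$, $D>0$ and $a+D\le B<B'$, define on $\mathbb R\times\mathbb C$
$$
F(t,z)=(1+b)\big(Y_{T,2T}(t)-t\big)+P(t,z)+Z(z),\qquad Z=-JY_{a,a+D}+2JY_{B,B'}. \tag{6}
$$
The gradient of $Z$ is radial. It vanishes for $|z|\le a$ and has norm $J$ for $|z|\in[a+D,B]\cup[B',\infty)$.

**Lemma 3 (Helical orbit).** Let $F$ be given by (6), and let $x_k=(kh,ae^{\mathrm i\omega kh})$.

(a) We have $(F,x_0)\in\mathcal F(1,\kappa^\alpha,N)$ provided that
$$
T^\alpha\ge12,\qquad B'-B\ge(16J)^{1/\alpha},\qquad 10\omega^\alpha+4JD^{-\alpha}\le\kappa^\alpha,\qquad 8JB'\le N. \tag{7}
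$$

(b) If $kh\le T$, then $g_k=(-1,\phi ve^{\mathrm i\omega kh})$ and $x_k-hg_k=x_{k+1}$. Moreover, for $|t|\le T$ and all $z$,
$$
\|\nabla F(t,z)-g_k-(0,\nabla Z(z))\|\le3\phi. \tag{8}
$$

(c) If $(k+1)h\le T$, every step size $\eta\le h$ passes (3) and (5) at $x_k$.

The construction explains the exponent in Theorem 2. An oscillation of amplitude $a$ and wavelength of order $h$ needs one-sided curvature of order $a^2/h^{2+\alpha}$. A drop that reaches unit slope within distance $a$ needs $a\gtrsim1/\kappa$. The two requirements meet at $h\asymp\kappa^{-2/(2+\alpha)}$.

## 6 Conclusion

**Discussion.** The advantage of OSH over its full-norm baseline is real and can be as large as $\kappa$. It comes from gradient variation at points that the method does not visit. A full-norm estimate taken between actual iterates already adapts to the one-sided constant. Backtracking lies strictly between these cases, because its last rejected point is within a constant number of step lengths of the trajectory.

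**Limitations.** The results are worst-case statements for exact gradients and unconstrained problems. They count iterations, and do not count evaluations inside a line search. The lower-bound instances depend on the parameters of the rule. For radii below order $\ell\kappa^{-2/(2+\alpha)}$, Theorem 3 proves a polynomial loss but does not determine its exact order. Randomized trial steps and iteration-dependent probe radii are not covered.

## References

1. A. Ahmadova and I. Huseynov. Learning from the descent direction: adaptive gradient descent under one-sided Hölder regularity. arXiv:2607.22906, 2026.
2. A. Ahmadova. Convergence results for gradient flow and gradient descent systems in the artificial neural network training. arXiv:2306.13086, 2023.
3. L. Armijo. Minimization of functions having Lipschitz continuous first partial derivatives. *Pacific J. Math.* 16, 1966.
4. J. Y. Bello Cruz and T. T. A. Nghia. On the convergence of the forward-backward splitting method with linesearches. *Optim. Methods Softw.* 31, 2016.
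5. Y. Carmon, J. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Math. Program.* 184, 2020.
6. C. Cartis, N. Gould and Ph. Toint. On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM J. Optim.* 20, 2010.
7. E. N. Khobotov. Modification of the extra-gradient method for solving variational inequalities and certain optimization problems. *USSR Comput. Math. Math. Phys.* 27, 1987.
8. Y. Malitsky and K. Mishchenko. Adaptive gradient descent without descent. *ICML*, 2020.
9. A. Mishkin, A. Khaled, Y. Wang, A. Defazio and R. Gower. Directional smoothness and gradient methods: convergence and adaptivity. *NeurIPS*, 2024.
10. K. Oikonomidis, E. Laude, P. Latafat, A. Themelis and P. Patrinos. Adaptive proximal gradient methods are universal without approximation. *ICML*, 2024.
11. T. Rotaru, F. Glineur and P. Patrinos. Exact worst-case convergence rates of gradient descent: a complete analysis for all constant stepsizes over nonconvex and convex functions. arXiv:2406.17506, 2024.
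12. G. Savaré. Weak solutions and maximal regularity for abstract evolution inequalities. *Adv. Math. Sci. Appl.* 6, 1996.
13. P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.* 38, 2000.
14. Z. Ye, S. Ma, J. Yang and D. Zhou. A simple adaptive proximal gradient method for nonconvex optimization. arXiv:2510.06079, 2025.

## A Proofs

We use the normalization of Section 3.3 and write $\gamma_k=\|g_k\|$ and $p=(1+\alpha)/\alpha$. Each upper bound is proved for an arbitrary finite $K\le K_\varepsilon$, which also proves termination. Lower bounds extend to higher dimensions by adding unused coordinates.

### A.1 Preliminary estimates

Integrating (2) along a segment gives
$$
F(y)\le F(x)+\langle\nabla F(x),y-x\rangle+\frac{\|y-x\|^{1+\alpha}}{1+\alpha}. \tag{9}
$$
Suppose that $\Phi\ge0$ satisfies (2) with constant $c'$. Minimizing the corresponding upper bound over $y$ gives the standard inequality
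$$
\|\nabla\Phi(x)\|^p\le p\,(c')^{1/\alpha}\,\Phi(x). \tag{10}
$$
Sum (3), and apply (10) to $F-\inf F$. Every descent run then satisfies
$$
\sum_{k<K}h_k\le\sum_{k<K}h_k\gamma_k\le N/\beta,\qquad \max_{k\le K}\gamma_k\le CR^\alpha\le CN^\alpha. \tag{11}
$$
Since $\gamma_k>1$, (9) shows that every trial of length at most $h_\circ=(1-\beta)^{1/\alpha}$ passes (3). A trial with $\eta=\eta_{\max}$ has length at least $1$. Hence any rule of the form (4) satisfies
$$
h_k\le\sigma(\gamma_k/\widetilde q_k)^{1/\alpha},\qquad\text{with equality if }h_k<\rho h_\circ. \tag{12}
$$
For $Q\ge1$, the inequality $\widetilde q_k\le Q^\alpha$ therefore implies $h_k\ge1/(CQ)$. By (11),
$$
\#\{k<K:\widetilde q_k\le Q^\alpha\}\le CNQ. \tag{13}
$$
For OSH we always have $\widetilde q_k\le1$, which recovers its $O(N)$ bound.

### A.2 Proof of Lemma 1

Condition (2) for $x_k$ and $x_{k+1}$ reads
$$
\langle g_{k+1},g_k\rangle\ge\gamma_k^2-\gamma_kh_k^\alpha.
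$$
Thus $\gamma_{k+1}\ge\gamma_k-h_k^\alpha$, and $e_k:=\gamma_{k+1}-\gamma_k+2h_k^\alpha$ satisfies $e_k\ge|\gamma_{k+1}-\gamma_k|$. Furthermore,
$$
\|g_{k+1}-g_k\|^2\le(\gamma_{k+1}-\gamma_k)^2+2\gamma_k(\gamma_{k+1}-\gamma_k+h_k^\alpha)\le e_k^2+2\gamma_ke_k.
$$
Put $\delta_k=\|g_{k+1}-g_k\|/\gamma_k$. Since $\gamma_k>1$, we get $1+\delta_k^2\le(1+e_k)^2$, so $\log(1+\delta_k^2)\le2e_k$. Telescoping, Hölder's inequality and (11) give
$$
\sum_{k<K}e_k\le\gamma_K+2K^{1-\alpha}(N/\beta)^\alpha\le CK^{1-\alpha}N^\alpha.\qquad\square
$$

### A.3 Proof of Theorem 1

Let $\Psi_k=\log\max\{1,\widetilde q_k\}$ and $h_*=\min\{\rho h_\circ,\sigma\lambda^{1/\alpha}\}$. Then $\Psi_0=0$ and $\widehat q_{k+1}=\delta_k\gamma_k/h_k^\alpha$. We claim that
$$
\Psi_{k+1}\le\Psi_k-\log(1/\lambda)+Ch_k\gamma_k+C\log(1+\delta_k^2). \tag{14}
$$

Suppose first that $h_k<h_*$. By (12), $\widetilde q_k=\sigma^\alpha\gamma_k/h_k^\alpha>1/\lambda$. Consequently
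$$
\widetilde q_{k+1}=\lambda\widetilde q_k\max\{1,\delta_k/(\lambda\sigma^\alpha)\}>1.
$$
Bernoulli's inequality gives $\log\max\{1,A\delta\}\le\max\{1,A^2\}\log(1+\delta^2)$ for $A,\delta\ge0$. This proves (14).

If $h_k\ge h_*$, then
$$
\Psi_{k+1}\le\Psi_k+\log\max\{1,\delta_k\gamma_kh_*^{-\alpha}\}\le\Psi_k+C\gamma_k+\log(1+\delta_k^2).
$$
In this case $\gamma_k$ and $\log(1/\lambda)$ are both at most $Ch_k\gamma_k$, so (14) again follows.

Sum (14) and use $\Psi_K\ge0$, (11) and Lemma 1. This gives $K\le CN+CK^{1-\alpha}N^\alpha$, and hence $K\le CN$. $\square$

### A.4 Proof of Proposition 1

Let $t_k=\sum_{i<k}h_i$. Let $x(t)$, $0\le t\le t_K$, be the polygonal path through the iterates, parametrized by arc length. Its direction is $u(t)=u_k$ on $[t_k,t_{k+1})$.

**Step 1: The gradient norm cannot decrease quickly.**

Fix $j<n\le K$ and put $\tau=t_n-t_j$. Apply (9) on each step, and then from $x_n$ to $x_j$:
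$$
\sum_{i=j}^{n-1}h_i\gamma_i-\frac{\tau^{1+\alpha}}{1+\alpha}\le F(x_j)-F(x_n)\le\langle-g_n,x_n-x_j\rangle+\frac{\tau^{1+\alpha}}{1+\alpha}.
$$
Therefore
$$
\sum_{i=j}^{n-1}h_i\langle-g_n,u_i\rangle\ge\sum_{i=j}^{n-1}h_i\gamma_i-\frac{2\tau^{1+\alpha}}{1+\alpha}. \tag{15}
$$
We deduce by induction on $n\ge j$ that
$$
\gamma_n\ge\gamma_j-\frac2\alpha(t_n-t_j)^\alpha. \tag{16}
$$
Indeed, the left side of (15) is at most $\tau\gamma_n$, and $\sum_{i=j}^{n-1}h_i(t_i-t_j)^\alpha\le\tau^{1+\alpha}/(1+\alpha)$. The induction hypothesis gives
$$
\tau\gamma_n\ge\tau\gamma_j-\Big(\frac2\alpha+2\Big)\frac{\tau^{1+\alpha}}{1+\alpha}=\tau\gamma_j-\frac2\alpha\tau^{1+\alpha}.
$$

**Step 2: The gradient norm oscillates little on average.**

For an integer $m\ge0$ with $mr\le t_K$, let $j(m)$ be the least index with $t_{j(m)}\ge mr$. Call $m$ *active* if $(m+2)r\le t_K$ and $j(m)<j(m+2)$. For active $m$, write $j=j(m)$ and $n=j(m+2)-1$, so that
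$$
mr\le t_j\le t_n<(m+2)r\le t_{n+1}.
$$
Define
$$
E_m=\max_{j\le i\le n+1}\gamma_i-\min_{j\le i\le n}\gamma_i+r^\alpha+h_n^\alpha.
$$
By (16), the maximum is at most $\gamma_{n+1}+C(r^\alpha+h_n^\alpha)$, and the minimum is at least $\gamma_j-Cr^\alpha$. Since $h_n^\alpha\le r^\alpha+r^{\alpha-1}h_n$,
$$
E_m\le\gamma_{j(m+2)}-\gamma_{j(m)}+Cr^{\alpha-1}(r+h_n).
$$
The differences $\gamma_{j(m+2)}-\gamma_{j(m)}$ vanish for inactive $m$ with $(m+2)r\le t_K$. Their sum over active $m$ therefore telescopes and is at most $2\max_k\gamma_k$. There are at most $t_K/r$ active values of $m$, and each index $n$ arises from at most two of them. Using (11) and $r\le1\le N$, we obtain
$$
r\sum_{m\text{ active}}E_m\le CNr^\alpha. \tag{17}
$$

**Step 3: The direction oscillates little on average.**

Let $I_m=\{k<K:mr\le t_k<(m+1)r,\ h_k\le r\}$. Then $\sum_{k\in I_m}h_k\le2r$. Fix an active $m$. Every $k\in I_m$ satisfies $j\le k\le n$ and $t_k+r\le t_{n+1}$, so we may define
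$$
S_k=\frac1r\int_{t_k}^{t_k+r}\|u(t)-u_k\|^2\,dt\le4.
$$
Insert $\langle-g_n,u_i\rangle=\gamma_n(1-\tfrac12\|u_i-u_n\|^2)$ into (15). Since $t_n-t_j\le2r$, this gives
$$
\gamma_n\sum_{i=j}^{n}h_i\|u_i-u_n\|^2\le CrE_m.
$$
The term $i=n$ is zero, so the bound also holds when $j=n$. By the triangle inequality,
$$
S_k\le2\|u_k-u_n\|^2+\frac2r\sum_{i=j}^nh_i\|u_i-u_n\|^2.
$$
Hence $\gamma_n\sum_{k\in I_m}h_kS_k\le CrE_m$. Since $\gamma_k\le\gamma_n+E_m$ and $S_k\le4$, we also have $\sum_{k\in I_m}h_k\gamma_kS_k\le CrE_m$. With (17),
$$
\sum_{m\text{ active}}\ \sum_{k\in I_m}h_k(E_m+\gamma_kS_k)\le CNr^\alpha. \tag{18}
$$

**Step 4: From the path to the forward ray.**

Fix an active $m$ and $k\in I_m$. Consider
$$
\Phi(x)=F(x_k)+\langle g_k,x-x_k\rangle+\frac{\|x-x_k\|^{1+\alpha}}{1+\alpha}-F(x).
$$
By (9), $\Phi\ge0$. The map $x\mapsto\|x\|^{\alpha-1}x$ is $\alpha$-Hölder with constant at most $2$. Thus $\nabla\Phi$ is $\alpha$-Hölder with constant $L+2\le3L$.

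For $k\le i\le n$ and $t\in[t_i,t_{i+1})$, condition (2) for $x(t)$ and $x_{i+1}$ gives
$$
-\langle\nabla F(x(t)),u_i\rangle\le\gamma_{i+1}+h_i^\alpha\le\gamma_k+2E_m.
$$
Let $w=x(t_k+r)$. Integrating yields $F(x_k)-F(w)\le r(\gamma_k+2E_m)$. Also $\langle g_k,w-x_k\rangle=-r\gamma_k(1-S_k/2)$. Therefore
$$
\Phi(w)\le3r(E_m+\gamma_kS_k).
$$
Write $y_s=x_k+su_k$. By Cauchy–Schwarz, $\|y_r-w\|\le r\sqrt{S_k}$. Nonnegativity of $\Phi$ and Hölder continuity of its gradient imply
$$
\Phi(y_r)\le\Phi(y_r)+\Phi(2w-y_r)\le2\Phi(w)+6Lr^{1+\alpha}S_k^{(1+\alpha)/2}.
$$
For $0\le s\le r$, apply (9) from $y_s$ to $x_k$ and to $y_r$, with weights $1-s/r$ and $s/r$. The gradient terms cancel, leaving
$$
(1-s/r)F(x_k)+(s/r)F(y_r)\le F(y_s)+r^{1+\alpha}.
$$
It follows that $\Phi(y_s)\le\Phi(y_r)+2r^{1+\alpha}$. Finally, $\|\nabla F(y_s)-g_k\|\le\|\nabla\Phi(y_s)\|+r^\alpha$. Apply (10) with $c'=3\kappa^\alpha$ and use $E_m\ge r^\alpha$ to obtain
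$$
\Big(\frac{V_k(r)}{r^\alpha}\Big)^p\le C\kappa r^{-\alpha}(E_m+\gamma_kS_k)+C\kappa^{1+\alpha}S_k^{(1+\alpha)/2}. \tag{19}
$$

**Step 5: Summation.**

Multiply (19) by $h_k$ and sum over $k\in I_m$ and active $m$. By (18), the first term contributes at most $CN\kappa$. For the second, Hölder's inequality, (11) and (18) give
$$
\sum h_kS_k^{(1+\alpha)/2}\le\Big(\sum h_k\Big)^{(1-\alpha)/2}\Big(\sum h_kS_k\Big)^{(1+\alpha)/2}\le CNr^{\alpha(1+\alpha)/2}.
$$
If $k\in I_m$ and $m$ is not active, then $(m+2)r>t_K$, so $t_k>t_K-2r$. These steps have total length at most $2r$. By (1), they contribute at most $2r\kappa^{1+\alpha}\le2N(\kappa r^{\alpha/2})^{1+\alpha}$. $\square$

### A.5 Proof of Lemma 2

Put $\xi=\nabla Y_{0,a}(z-\zeta(t))$. Then $|\xi|\le1$ and
$$
\nabla P=\phi\,(\langle\xi,\zeta'(t)\rangle,\,-\xi).
$$
The function $\zeta'$ is $\alpha$-Hölder with constant $4a\omega^{1+\alpha}$. For $x=(t,z)$ and $x'=(t',z')$, convexity of $Y_{0,a}$ therefore gives
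$$
P(x')-P(x)\le-\phi\langle\xi,\ z'-z-\zeta(t')+\zeta(t)\rangle\le\langle\nabla P(x),x'-x\rangle+4\phi a\omega^{1+\alpha}|t'-t|^{1+\alpha}.
$$
Adding the same inequality with $x$ and $x'$ exchanged proves the one-sided bound.

As functions of $(t,z)$, the vector $\xi$ is $2/a$-Lipschitz and $\langle\xi,\zeta'\rangle$ is $3/a$-Lipschitz. Thus $\nabla P$ is $5\phi/a$-Lipschitz and bounded by $\sqrt2\,\phi$. Interpolating these two bounds gives the Hölder constant. $\square$

### A.6 Proof of Lemma 3

(a) The term $-JY_{a,a+D}$ is concave. By Lemma 2 and $\phi\le a\omega\le2\phi$, the one-sided and full constants of $F$ are respectively at most
$$
3T^{-\alpha}+16\nu^2+4J(B'-B)^{-\alpha}
\quad\text{and}\quad
3T^{-\alpha}+5\omega^\alpha+2JD^{-\alpha}+4J(B'-B)^{-\alpha}.
$$
Under (7), these are at most $1$ and $\kappa^\alpha$. Moreover $F(x_0)\le0$, while
$$
F\ge-2T-\phi(|z|+2a)-J|z|+2J(|z|-B')\ge-2T-4JB'\ge-N.
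$$

(b) At $(t,ae^{\mathrm i\omega t})$ we have $\xi=-ve^{\mathrm i\omega t}$. Hence $\nabla P=(b,\phi ve^{\mathrm i\omega t})$ and $\nabla Z=0$, which gives $g_k$. The identity $h\phi v=a(1-e^{\mathrm i\omega h})$ gives $x_k-hg_k=x_{k+1}$. The left side of (8) is at most $|b|+\sqrt2\,\phi+\phi\le3\phi$.

(c) The segment $[x_k,x_{k+1}]$ lies in $\{|t|\le T,\ |z|\le a\}$. On it, (8) gives $\|\nabla F-g_k\|\le3\phi\le\min\{1-\beta,\theta\}\gamma_k$. This proves (5), and integration proves (3). $\square$

### A.7 Proof of Theorem 2

Put $r_*=\kappa^{-2/(2+\alpha)}\le1$. Then
$$
\kappa r_*^{\alpha/2}=1/r_*,\qquad \kappa\le r_*^{-(1+\alpha)}. \tag{20}
$$

**Upper bound.** By (11), at most $CN/r_*$ steps have $h_k>\rho h_\circ r_*$. For any other step, $\eta_k<\eta_{\max}$ and $\eta_k/\rho$ passes (3). That trial must therefore fail (5), so $V_k(h_k/\rho)>\theta$.

For $r=2^{-i}r_*$ with $i\ge0$, let $n_i$ count the remaining steps with $h_k/\rho\in(r/2,r]$. Proposition 1 and (20) give
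$$
n_i\,\frac{\rho r}{2}\,\theta^p\,r^{-(1+\alpha)}\le CNr_*^{-(1+\alpha)}.
$$
Thus $n_i\le C2^{-i\alpha}N/r_*$. Summing over $i$ proves (a).

**Lower bound.** Let $A\ge1$ be a large constant, and assume that $\kappa$ is large enough that $Ar_*\le1$. Let $h$ be the largest grid value $\eta_{\max}\rho^j$ not exceeding $Ar_*$, so that $h>\rho Ar_*$.

Use (6) with $\omega=\pi/h$ and $J=2$. Then $v=1$ and $a=\phi h/2$, and the helical orbit is the planar zigzag
$$
x_k=(kh,(-1)^ka),\qquad g_k=(-1,(-1)^k\phi).
$$
For $j\ge1$, the trial $\eta=\rho^{-j}h$ lands at $|z|=s_j:=a(2\rho^{-j}-1)$. Take $D=s_1-a$ and $(B,B')=(s_j,s_{j+1})$, where $j\ge1$ is least with $s_{j+1}-s_j\ge32^{1/\alpha}$.

Minimality of $j$ and $a\le1$ give $B'\le C$. Also, with $C$ independent of $A$,
$$
D\ge h^{1+\alpha/2}/C\ge A/(C\kappa),\qquad \omega\le C\kappa/A.
$$
Hence (7) holds when $A$ and $N$ are large enough.

At every grid trial larger than $h$ we have $|\nabla Z|=2$. The $z$-component of the gradient there differs from that of $g_k$ by at least $2-2\phi>\gamma_k$, so (5) fails. By Lemma 3(c), every grid value at most $h$ passes both tests while $(k+1)h\le T$. The rule must therefore take $\eta_k=h$. Since $\gamma_k>1$ along the orbit,
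$$
K_\varepsilon\ge T/h\ge N/(4Ar_*).
$$

Finally, restrict $F$ to real $z$. Restriction preserves the class and projects gradients onto the plane. The iterates, the trial points, the vectors $g_k$ and the values of $\nabla Z$ at the trial points all lie in that plane. The same estimates therefore prove (b) for $d=2$. $\square$

### A.8 Proof of Theorem 3

**Proof of (a).** Before termination, $r/2\le\|d_k\|\le r$. Since $\widetilde q_k\le L$, (13) gives $K\le C\kappa N$.

By (9), $F(x_k+d_k)\le F(x_k)+r^{1+\alpha}$. Thus (10) gives $\|\nabla F(x_k+d_k)\|\le C(R+r)^\alpha$. It follows that $\widetilde q_k\le C(1+R/r)^\alpha$, and (13) gives $K\le CN(1+R/r)$.

It remains to prove $K\le CNQ$ when $r\le1$, where $Q=\kappa r^{\alpha/2}+1/r$. By (20), $Q\ge1/r_*$ and $\kappa\le Q^{1+\alpha}$. Let
$$
\mathcal J=\{j<K:\widetilde q_j=\widehat q_j>1\}.
$$
For $j\in\mathcal J$, (12) gives $h_j\widehat q_j^{1/\alpha}\ge1/C$. Therefore
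$$
\widehat q_j\le Ch_j\widehat q_j^{\,p}\le Ch_j\big(V_j(r)/r^\alpha\big)^p.
$$
If $h_j>r$, then (12) also gives $\widehat q_j\le\sigma^\alpha r^{-(1+\alpha)}h_j\gamma_j$. Use Proposition 1 for $h_j\le r$ and (11) for $h_j>r$ to obtain
$$
\sum_{j\in\mathcal J}\widehat q_j\le CNQ^{1+\alpha}.
$$
Every $\widetilde q_k>1$ equals $\lambda^{k-j}\widehat q_j$ for some $j\in\mathcal J$ with $j\le k$. The sum of these $\widetilde q_k$ is thus at most $CNQ^{1+\alpha}/(1-\lambda)$, so at most $CNQ$ of them exceed $Q^\alpha$. The other indices are counted by (13).

**Proof of (b).** Write $M=M(r)$ and $\bar r=\min\{1,r\}$. The hypothesis gives $M\bar r\ge C_0$, where we may take $C_0$ as large as needed. We first choose a large constant $A$ and then choose $C_0$. Use (6) with
$$
h=A/M,\qquad \omega=24/\bar r,\qquad D=\phi r/6.
$$
Put
$$
\gamma=\sqrt{1+\phi^2},\qquad \tau=\frac r{1+\gamma}\in[r/3,r/2],\qquad V=\gamma\Big(\frac{\sigma\tau}h\Big)^\alpha .
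$$
Since $h\le A\bar r/C_0$, a large $C_0$ ensures that $\omega h\le\pi$, $h\le\min\{\bar r,\sigma\}$ and $V\ge1$. Set $B=(32V)^{1/\alpha}+r$ and $B'=2B$.

For every $J\in[\phi,2V]$, with $C$ independent of $A$ and $C_0$,
$$
\omega\le\frac{\pi\kappa}A,\qquad
\frac{J^{1/\alpha}}D\le\frac C{h\phi}\le\frac{C\kappa}A,\qquad
JB'\le C\Big(\frac rh\Big)^{1+\alpha}\le\frac{CN}{A^{1+\alpha}}.
$$
Also $N\ge R\ge Mr\ge C_0\max\{1,r\}$. Hence, for large $A$ and $C_0$, (7) holds and $r\le T/2$.

Suppose that $kh\le T/2$. The probe $x_k+d_k=x_k-\tau g_k$ has $|t|\le T$ and $|z|=|a-\tau\phi v|$. Since $a\le2\phi/\omega\le\phi r/12$,
$$
a+D\le\phi r/4\le|z|\le\phi r\le B.
$$
By (8), the variation $\|\nabla F(x_k+d_k)-g_k\|$ is within $3\phi$ of $J$, and it is continuous in $J$. It does not depend on $k$, because on $|t|\le T$ the gradient field is equivariant under $(t,z)\mapsto(t+s,e^{\mathrm i\omega s}z)$.

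The variation is less than $V$ at $J=\phi$ and greater than $V$ at $J=2V$. Choose $J$ so that it equals $V$. Then, along the orbit,
$$
\widetilde q_k=\widehat q_k=\sigma^\alpha\gamma^{1-\alpha}h^{-\alpha}\ge1.
$$
Rule (4) proposes exactly $h$, and Lemma 3(c) shows that this step is accepted. Hence $K_\varepsilon\ge T/(2h)=NM/(8A)$.

**Proof of (c).** First suppose that $r>\kappa^{-1/(1+\alpha)}$. Then $M\ge\kappa^{1/(1+\alpha)}$ and
$$
M\bar r\ge\min\{\kappa^{\alpha/(2+2\alpha)},\ R,\ R/r\}.
$$
The right side is large when $\kappa$ and $N$ are large, so (b) applies.

Now let $r\le\kappa^{-1/(1+\alpha)}$. Put $h=A\kappa^{-1/(1+\alpha)}$ with a constant $A\ge3$, and take $\kappa$ large enough that $h\le\min\{1,\sigma\}$. Let $r'=2r/3$. Since $\pi r'/h\le1$, there is $\omega\in(\pi/h)\mathbb Z$ with $\omega r'\in[1,2]$. For a small constant $\mu\in(0,1/6]$, put $a=\mu rh^\alpha$ and define on $\mathbb R^2$
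$$
F(t,z)=2\big(Y_{T,2T}(t)-t\big)-JY_{0,a}(z-a\sin\omega t)+JY_{1,2}(z).
$$
At $x_k=(kh,0)$ with $(k+1)h\le T$, we have $g_k=(-2,0)$ and $d_k=(r',0)$. The variation at the probe is
$$
J\sin(\omega r')\sqrt{1+a^2\omega^2\cos^2(\omega r')}.
$$
Choose $J$ so that this equals $2(\sigma r'/h)^\alpha$. Then $J\le C(r/h)^\alpha\le CA^{-\alpha}$ and $\widetilde q_k=\widehat q_k=2(\sigma/h)^\alpha$. The proposal has length $h$ and decreases $F$ by $2h$, so it is accepted.

By Lemma 2, the one-sided and full constants of $F$ are respectively at most
$$
4T^{-\alpha}+2J+C\mu
\quad\text{and}\quad
4T^{-\alpha}+2J+C\Big(\frac{\kappa}{\mu A^{1+\alpha}}\Big)^\alpha.
$$
The initial gap is at most $3T+3J$. Choose $\mu$ small, then $A$ large, and then $\kappa$ and $N$ large. The instance belongs to $\mathcal F(1,\kappa^\alpha,N)$, and
$$
K_\varepsilon\ge T/h=\kappa^{1/(1+\alpha)}N/(4A).\qquad\square
$$
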